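\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\re}{Re}

\title{Backward errors for differential Lyapunov matrix equations\\ and minimal polynomials of dimension-free degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider differential Lyapunov matrix equations with constant coefficients $A\in\C^{n\times n}$, $B\in\C^{n\times s}$ and zero initial value. Hached and Jbilou showed that their Krylov approximations solve exactly an equation in which $A$ is replaced by $A-F$. We ask how small $F$ can be made. We first give stable, well conditioned examples on which every block, extended or rational Krylov projection of dimension at most $n/2$ has a backward error of order one. On the same examples, any solution of rank $ms\le n/2$ needs $\|F\|$ of order at least $m^{-1/2}$. Our main result attains this rate up to a factor $\sqrt{\log m}$, with a perturbation that does not depend on $B$. For every square matrix $A$ and every $m\ge2$ there is a complex matrix $F$, with $\|F\|\le 87\|A\|\sqrt{(\log m)/m}$ in the spectral norm, such that the minimal polynomial of $A-F$ has degree at most $m$. The block Arnoldi algorithm for $A-F$ therefore terminates within $m$ steps, for every $n$ and every $B$. It also follows that every quasidiagonal operator is a norm limit of algebraic quasidiagonal operators.
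\end{abstract}

\section{Introduction}
We are concerned with the differential Lyapunov equation (DLE)
\begin{equation}\label{dle}
\dot X(t)=AX(t)+X(t)A^*+BB^*,\qquad X(0)=0,
\end{equation}
where $A\in\C^{n\times n}$ and $B\in\C^{n\times s}$ are constant and $s\ll n$. Its solution is the finite-horizon controllability Gramian of the pair $(A,B)$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\log$ for the natural logarithm.

Hached and Jbilou \cite{HJ} approximate $X(t)$ by projection onto the block Krylov subspace
$$\K_m(A,B)=\range(B,AB,\ldots,A^{m-1}B)$$
or onto the extended subspace $\K_{2m}(A,A^{-m}B)$. Let the columns of $\mathcal V$ be an orthonormal basis of a subspace containing $\range(B)$, and put $\mathcal T=\mathcal V^*A\mathcal V$. The Galerkin approximation is $\widetilde X=\mathcal VY\mathcal V^*$, where
$$\dot Y=\mathcal TY+Y\mathcal T^*+(\mathcal V^*B)(\mathcal V^*B)^*,\qquad Y(0)=0 .$$
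Our starting point is the following result. It is stated in \cite{HJ} for Arnoldi bases, and it holds in general because $(A-F)\mathcal V=\mathcal V\mathcal T$.

\begin{theorem}[{\cite[Theorem 2.3]{HJ}}]\label{thHJ}
Let $P=\mathcal V\mathcal V^*$ and $F=(I-P)AP$. Then the Galerkin approximation satisfies
\begin{equation}\label{pert}
\dot{\widetilde X}=(A-F)\widetilde X+\widetilde X(A-F)^*+BB^*,\qquad \widetilde X(0)=0 .
\end{equation}
\end{theorem}

After $m$ Arnoldi steps, $F=V_{m+1}T_{m+1,m}V_m^*$, where $V_j$ are the blocks of the basis and $T_{m+1,m}$ is the last subdiagonal block of the Hessenberg matrix. (The transpose of this matrix is printed in \cite{HJ}.) We call the smallest $\|F\|$ for which \eqref{pert} holds the \emph{backward error} of $\widetilde X$. This quantity involves neither the time horizon nor the stability of $A$.

It is remarked in \cite{HJ} that $T_{m+1,m}$ becomes small when $m$ approaches the degree of the minimal polynomial of $A$ for $B$. That degree is generically of order $n$. We ask how far it can be lowered by a small perturbation of $A$, and whether one perturbation can serve all matrices $B$ at once. Let $\deg M$ denote the degree of the minimal polynomial of $M$, and define
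$$\beta_m=\sup_{n\ge1}\ \sup_{A\in\C^{n\times n},\,\|A\|\le1}\ \inf\{\|F\|:\ F\in\C^{n\times n},\ \deg(A-F)\le m\}.$$

\begin{theorem}\label{main}
For every $m\ge2$,
$$\frac1{\sqrt m}\ \le\ \beta_m\ \le\ 87\sqrt{\frac{\log m}{m}} .$$
Moreover, the upper bound is achieved with a single annihilating polynomial, which depends only on $m$.
\end{theorem}

The main point is the upper bound. To our knowledge it was not known that $\beta_m$ tends to zero.

For normal matrices it suffices to round the eigenvalues. For a general matrix one could first make the eigenvectors well conditioned by a small perturbation. This was proposed by Davies \cite{Da} and achieved by Banks, Kulkarni, Mukherjee and Srivastava \cite{BKMS}; see also \cite{BGKS} and the deterministic construction in \cite{Co}. The bounds in these works grow with $n$. A reduction to orthogonal direct sums of small matrices is ruled out by a theorem of Herrero and Szarek \cite{HS}.

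In infinite dimension, Voiculescu \cite{Vo1} characterized the norm limits of algebraic operators. Applied to a direct sum of matrices, his theorem gives perturbations that may couple different summands. Whether every quasidiagonal operator is a limit of algebraic \emph{quasidiagonal} operators is a question left open in \cite{Ma}. Theorem \ref{main} gives a positive answer. Universal rates for the backward error of linear system solvers were recently obtained in \cite{DNR}; there the perturbation depends on the right-hand side.

Our proof has two steps. We first increase a penalized logarithmic determinant by rank-one updates. This yields a nearby matrix whose diagonal Schur blocks satisfy resolvent bounds free of $n$. Haagerup and Schultz \cite{HaS} also regularize the resolvent by a perturbation in order to split the spectrum, but they work with random perturbations and trace norms. We then round each block by the nilpotent approximation technique of Apostol and Salinas \cite{AS}. The lower bound uses a commutator trace argument of the kind found in \cite{BS,Vo2}. Apart from standard facts, all proofs are given in full.

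Section 2 contains the lower bounds, and Section 3 contains the construction of the perturbation. In Section 4 we apply it to Gramians and model reduction, and we derive two further consequences. Section 5 compares the bounds on three families of examples.

\section{The first result: lower bounds for the backward error}
We begin with a standard fact that relates low rank solutions to invariant subspaces.

\begin{lemma}\label{rangelem}
Let $\widetilde X$ solve \eqref{pert} and let $t>0$. Then $\range\widetilde X(t)$ is the smallest $(A-F)$-invariant subspace containing $\range(B)$. If $P$ is the orthogonal projector onto it, then $(I-P)AP=(I-P)FP$.
\end{lemma}
\begin{proof}
Put $M=A-F$. The number $x^*\widetilde X(t)x=\int_0^t\|B^*e^{\tau M^*}x\|^2d\tau$ vanishes if and only if $x^*M^iB=0$ for all $i\ge0$. This gives the first statement, and the second one is the identity $(I-P)MP=0$.
\end{proof}

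Let $q\ge2$ and $n=qs$. Let $S_0\in\mathbb R^{q\times q}$ be the weighted shift given by
$$S_0e_j=\sqrt{1-j/q}\;e_{j+1}\quad(1\le j<q),\qquad S_0e_q=0 .$$
We set
$$S=S_0\otimes I_s,\qquad B=e_1\otimes I_s,\qquad H=\tfrac12(S+S^*),\qquad K=\tfrac12(S-S^*).$$
The matrices $S$, $H$ and $K$ have norm at most one. Computing the diagonal matrices $S_0^*S_0$ and $S_0S_0^*$ gives
\begin{equation}\label{comm}
2(HK-KH)=S^*S-SS^*=BB^*-\tfrac1qI .
\end{equation}
Our examples are the block tridiagonal matrices
\begin{equation}\label{ex}
A=\gamma I+e^{i\varphi}(aH+cK),\qquad a\ge c\ge0,\quad \gamma\in\C,\quad\varphi\in\mathbb R .
\end{equation}
The numerical range of $A$ lies in the filled ellipse $\{\gamma+e^{i\varphi}(ax+icy):x^2+y^2\le1\}$. The next result shows that no small subspace containing $\range(B)$ is nearly invariant.

\begin{theorem}\label{trace}
Let $A$ and $B$ be as above. Let $P$ be an orthogonal projector of rank $\ell$ with $PB=B$, and put $\tau=s(1-\ell/n)$. Then
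$$\|(I-P)AP\|_F^2\ge ac\,\tau,\qquad \|(I-P)AP\|_*\ge a\tau/4 .$$
\end{theorem}
\begin{proof}
We may take $\gamma=0$ and $\varphi=0$. Put $H_1=(I-P)HP$ and $K_1=(I-P)KP$, and write $\langle U,V\rangle=\re\tr(U^*V)$. The commutator of $PHP$ and $PKP$ has trace zero. Since $H^*=H$ and $K^*=-K$, it follows that
$$\tr\big(P(HK-KH)\big)=\tr(H_1^*K_1)+\tr(K_1^*H_1)=2\langle H_1,K_1\rangle .$$
By \eqref{comm}, the left-hand side equals $(s-\ell/q)/2=\tau/2$. Hence $\langle H_1,K_1\rangle=\tau/4$. Now $(I-P)AP=aH_1+cK_1$ and $\|K_1\|\le1$, so
\begin{align*}
\|aH_1+cK_1\|_F^2&=\|aH_1-cK_1\|_F^2+4ac\langle H_1,K_1\rangle\ge ac\,\tau,\\
\|aH_1+cK_1\|_*&\ge\langle aH_1+cK_1,K_1\rangle\ge a\tau/4 .\qedhere
\end{align*}
\end{proof}

By a rational Krylov subspace we mean a subspace $\K_m(A,r(A)^{-1}B)$, where $r$ is a polynomial of degree less than $m$ and $r(A)$ is invertible. It contains $\range(B)$. The block and extended block Krylov subspaces are special cases.

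\begin{theorem}\label{lower}
Let $A$ be given by \eqref{ex}, let $B=e_1\otimes I_s$, and let $\widetilde X$ and $F$ satisfy \eqref{pert}.
\begin{enumerate}
\item[(i)] If $\rank\widetilde X(t)\le ms$ for some $t>0$, where $1\le m<q$, then
$$\|F\|\ge\max\Big\{\sqrt{\frac{ac\,\theta}{m}},\ \frac{a\theta}{4m}\Big\},\qquad\theta=1-\frac mq .$$
\item[(ii)] If $\widetilde X$ is the Galerkin approximation on a rational Krylov subspace of dimension at most $n/2$, with arbitrary poles, then
$$\|F\|\ge\max\{\sqrt{ac/2},\ a/8\}.$$
\end{enumerate}
\end{theorem}
\begin{proof}
Let $P$ be the orthogonal projector onto $\range\widetilde X(t)$, and put $Z=(I-P)AP$. Lemma \ref{rangelem} gives $PB=B$ and $\|Z\|\le\|F\|$. Therefore Theorem \ref{trace} yields
$$ac\,\tau\le\rank(Z)\,\|F\|^2,\qquad a\tau/4\le\rank(Z)\,\|F\| .$$
In case (i) we have $\rank Z\le ms$ and $\tau\ge s\theta$.

In case (ii) we have $\tau\ge s/2$. The matrix $A$ maps $\K_m(A,r(A)^{-1}B)$ into the sum of this subspace and $\range(A^mr(A)^{-1}B)$. Hence the perturbation $F_0$ supplied by Theorem \ref{thHJ} has rank at most $s$. Lemma \ref{rangelem}, applied with $F_0$, gives $Z=(I-P)F_0P$, so $\rank Z\le s$.
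\end{proof}

Part (ii) shows that, on these examples, neither better poles nor a better choice of $F$ can make the backward error of Theorem \ref{thHJ} decay. Part (i) applies to every low rank method.

\section{A second result: perturbing $A$ to a low degree matrix}
We denote by $\Lambda_\varepsilon(A)=\{z:\sigma_{\min}(A-zI)\le\varepsilon\}$ the closed pseudospectrum of $A$, by $\mathbb D$ the closed unit disc, and by $|\cdot|$ the area of a planar set. We will use three standard facts \cite{TE}:
\begin{itemize}
\item the eigenvalues of $M$ lie in $\Lambda_{\|M-A\|}(A)$;
\item $\Lambda_\varepsilon(A)+r\mathbb D\subset\Lambda_{\varepsilon+r}(A)$;
\item $\Lambda_\varepsilon(A)\subset W(A)+\varepsilon\mathbb D$, where $W(A)$ is the numerical range.
\end{itemize}
In the rest of this section, $\delta>0$ and $z_1,\ldots,z_N\in\C$ are such that
\begin{equation}\label{cover}
\Lambda_{2\delta}(A)\subset\bigcup_{j=1}^N\{z:|z-z_j|<\delta\}.
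\end{equation}
The left-hand side contains a disc of radius $2\delta$, so $N\ge2$.

\subsection{Rank-one updates of a penalized determinant}
Let $\mu_j$ be the uniform probability measure on the circle $|z-z_j|=\delta$, and let $\mu=\frac1N\sum_j\mu_j$. For $M\in\C^{n\times n}$ we define
\begin{equation}\label{Phi}
\Phi(M)=\int\log|\det(M-zI)|\,d\mu(z)-\frac{\|M-A\|_F^2}{\delta^2}.
\end{equation}
By Jensen's formula, the integral equals
\begin{equation}\label{explicit}
\frac1N\sum_{j=1}^N\sum_{i=1}^n\log\max\{|\lambda_i(M)-z_j|,\delta\},
\end{equation}
so $\Phi$ is finite and continuous.

Both terms of \eqref{Phi} are typically of order $n$. We obtain estimates free of $n$ by looking only at their changes under rank-one updates. Let $u,v$ be unit vectors and let $\rho>0$. We put
$$M_\theta=M+\rho e^{i\theta}vu^*,\qquad g(z)=u^*(M-zI)^{-1}v .$$
Outside the spectrum of $M$ we have $\det(M_\theta-zI)=\det(M-zI)\,(1+\rho e^{i\theta}g(z))$. Hence
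\begin{equation}\label{diff}
\Phi(M_\theta)-\Phi(M)=\int\log|1+\rho e^{i\theta}g|\,d\mu-\frac{2\rho\re\big(e^{i\theta}u^*(M-A)^*v\big)+\rho^2}{\delta^2}.
\end{equation}

We will average this identity over $\theta$. Fubini's theorem applies, because $\log|\det(M_\theta-zI)|$ is bounded above on the relevant compact set and, by \eqref{explicit}, has $\mu$-integral at least $n\log\delta$. The same is true of $\log|\det(M-zI)|$. We need two formulas, valid for every $w\in\C$:
\begin{equation}\label{fourier}
\frac1{2\pi}\int_0^{2\pi}\log|1+we^{i\theta}|\,d\theta=\log^+|w|,\qquad
\Big|\frac1{2\pi}\int_0^{2\pi}\cos\theta\,\log|1+we^{i\theta}|\,d\theta\Big|\le\frac12 .
\end{equation}
Here $\log^+=\max\{\log,0\}$. Both follow from the power series of the logarithm. The second mean equals $\frac12\re w$ if $|w|\le1$, and $\frac12\re(1/w)$ if $|w|\ge1$.

The first lemma shows that the Frobenius penalty controls the \emph{spectral} norm of $M-A$.

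\begin{lemma}\label{step1}
If $\|M-A\|>2\delta$, then some rank-one update of $M$ increases $\Phi$ by more than $1/2$.
\end{lemma}
\begin{proof}
Let $\sigma=\|M-A\|$. Choose unit vectors with $(M-A)u=\sigma v$, and take $\rho=\delta$. We average \eqref{diff} against the probability density $(1-\cos\theta)/(2\pi)$. By \eqref{fourier}, and because $\mu$ has mass one, the first term has mean at least $-1/2$. The second term is $-(2\sigma\delta\cos\theta+\delta^2)/\delta^2$, and its mean is $\sigma/\delta-1$. Thus, for some $\theta$,
$$\Phi(M_\theta)-\Phi(M)\ge\sigma/\delta-3/2>1/2 .\qedhere$$
\end{proof}

Suppose now that $\|M-A\|\le2\delta$. By \eqref{cover}, every eigenvalue of $M$ lies in one of the open discs, and we assign it to one such disc. An ordered Schur decomposition gives a unitary matrix $Q=[Q_1,\ldots,Q_N]$ with
\begin{equation}\label{schur}
Q^*MQ=\begin{bmatrix}M_1&\cdots&*\\&\ddots&\vdots\\&&M_N\end{bmatrix},
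\end{equation}
where the eigenvalues of $M_j$ satisfy $|\lambda-z_j|<\delta$. Empty blocks are ignored. We would like to have
\begin{equation}\label{res}
\|(M_j-wI)^{-1}\|\le\frac{e^6\sqrt N}{\delta}\qquad\text{for all $j$ and all $w$ with }|w-z_j|=2\delta .
\end{equation}

\begin{lemma}\label{step2}
If $\|M-A\|\le2\delta$ and \eqref{res} fails, then some rank-one update of $M$ increases $\Phi$ by more than $1/N$.
\end{lemma}
\begin{proof}
Let $j$ and $w$ violate \eqref{res}. Choose unit vectors $x,y$ with
$$|x^*(M_j-wI)^{-1}y|>e^6\sqrt N/\delta ,$$
and take $u=Q_jx$, $v=Q_jy$ and $\rho=\delta/\sqrt N$. Since \eqref{schur} is block triangular,
$$g(z)=x^*(M_j-zI)^{-1}y .$$
This function is holomorphic near $\{|z-z_j|\ge\delta\}\cup\{\infty\}$, wherever the eigenvalues of the other blocks lie. Hence $\log^+|\rho g|$ is subharmonic there, and its value at $w$ is at most its Poisson integral over the circle $|z-z_j|=\delta$. The Poisson kernel satisfies
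$$\frac{|w-z_j|^2-\delta^2}{|w-z|^2}\le3\qquad\text{for }|z-z_j|=\delta .$$
Therefore
$$6<\log^+|\rho g(w)|\le3\int\log^+|\rho g|\,d\mu_j .$$
We now average \eqref{diff} uniformly over $\theta$, and use \eqref{fourier} together with $\mu\ge\mu_j/N$. For some $\theta$ we obtain
$$\Phi(M_\theta)-\Phi(M)\ge\int\log^+|\rho g|\,d\mu-\frac{\rho^2}{\delta^2}>\frac2N-\frac1N=\frac1N .\qedhere$$
\end{proof}

\subsection{Rounding the diagonal blocks}
The bound \eqref{res} does not make $M_j-z_jI$ small. It does make it close to a nilpotent matrix of low index. The next lemma is a version of the technique of \cite{AS}.

\begin{lemma}\label{nil}
Let the eigenvalues of a square matrix $T$ lie in $|z|<r$, and assume that $\|(T-zI)^{-1}\|\le\kappa$ for $|z|=r$. If $k$ is an integer with $2^k>r\kappa$, then there is a matrix $T'$ with $\|T-T'\|\le4r$ and $(T')^k=0$.
\end{lemma}
\begin{proof}
By Parseval's identity,
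$$G:=\sum_{i\ge0}r^{-2i}(T^i)^*T^i=\frac{r^2}{2\pi}\int_0^{2\pi}(T-re^{i\theta}I)^{-*}(T-re^{i\theta}I)^{-1}d\theta .$$
Hence the eigenvalues of $G$ lie in $[1,4^k)$. Moreover, $T^*GT=r^2(G-I)\preceq r^2G$.

For $0\le l<k$, let $E_l$ be the spectral projector of $G$ for the interval $[4^l,4^{l+1})$. For $x\in\range(E_l)$ we have
$$4^i\|E_iTx\|^2\le x^*T^*GTx\le r^24^{l+1}\|x\|^2 ,$$
so $\|E_iTE_l\|\le r\,2^{l+1-i}$. Consequently, for $h\ge0$, the $h$-th block subdiagonal $\sum_lE_{l+h}TE_l$ has norm at most $r\,2^{1-h}$. These bounds add up to at most $4r$. The remaining part $T'=\sum_{i<l}E_iTE_l$ is strictly block upper triangular with $k$ block rows, so $(T')^k=0$.
\end{proof}

We can now state the main result of this section. Neither $n$ nor $\|A\|$ enters the degree.

\begin{theorem}\label{upper}
Let $A\in\C^{n\times n}$, assume \eqref{cover}, and put $k=\lfloor11+\log_4N\rfloor$. Then there is $F\in\C^{n\times n}$ such that
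$$\|F\|\le10\delta\qquad\text{and}\qquad\prod_{j=1}^N(A-F-z_jI)^k=0 .$$
\end{theorem}
\begin{proof}
We start from $M=A$ and apply Lemma \ref{step1} or Lemma \ref{step2} as long as one of them applies. Each update increases $\Phi$ by more than $1/N$.

To see that the process stops, let $R=\max\{\|A\|,\ \delta+\max_j|z_j|\}$ and $f=\|M-A\|_F$. We have
$$\sum_i|\lambda_i(M)|\le\|M\|_*\le nR+\sqrt n\,f .$$
By \eqref{explicit} and the concavity of the logarithm,
$$\Phi(M)\le n\log\Big(2R+\frac f{\sqrt n}\Big)-\frac{f^2}{\delta^2}\le n\log(2R)+\frac{\sqrt n\,f}{2R}-\frac{f^2}{\delta^2}\le n\log(2R)+\frac n{16}.$$
Since $\Phi(A)\ge n\log\delta$, the number of updates is at most
\begin{equation}\label{count}
nN\big(1+\log(2R/\delta)\big).
\end{equation}

The final matrix $M$ satisfies $\|M-A\|\le2\delta$ and \eqref{res}. We apply Lemma \ref{nil} to each $T_j=M_j-z_jI$, with $r=2\delta$ and $\kappa=e^6\sqrt N/\delta$. This is allowed because
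$$\log_2(r\kappa)=1+6\log_2e+\log_4N<10+\log_4N<k .$$
In \eqref{schur} we replace each $M_j$ by $z_jI+T_j'$. This change is block diagonal in an orthonormal basis, so its norm is at most $8\delta$.

Let $A-F$ be the resulting matrix in the original basis. Then $\|F\|\le10\delta$. In the basis $Q$, the matrix $A-F$ is block upper triangular and its $j$-th diagonal block is annihilated by $(z-z_j)^k$. The product of these polynomials therefore annihilates $A-F$.
\end{proof}

Choosing the centres on a lattice gives explicit degrees.

\begin{corollary}\label{cor}
Let $\varepsilon>0$, and put $D(\omega)=52\,\omega\,(14+\log_4\omega)$. All perturbations below are complex and satisfy $\|F\|\le\varepsilon$.
\begin{enumerate}
\item[(i)] Every square matrix $A$ has a perturbation with $\deg(A-F)\le D(|\Lambda_\varepsilon(A)|/\varepsilon^2)$.
\item[(ii)] Let $\Omega\subset\C$ be compact, convex and nonempty. There is a monic polynomial $p$ of degree at most $D(|\Omega+\varepsilon\mathbb D|/\varepsilon^2)$ such that every square matrix with $W(A)\subset\Omega$ has a perturbation with $p(A-F)=0$.
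\item[(iii)] If $\varepsilon\le1$, there is a monic polynomial $p_\varepsilon$ of degree at most
$$d_\varepsilon=315\,\varepsilon^{-2}\big(16+\log_2(1/\varepsilon)\big)$$
such that every square matrix with $\|A\|\le1$ has a perturbation with $p_\varepsilon(A-F)=0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Put $\delta=\varepsilon/10$. In the three cases, let $\Gamma$ be $\Lambda_{2\delta}(A)$, $\Omega+2\delta\mathbb D$ and $(1+2\delta)\mathbb D$, respectively. In each case $\Gamma$ contains $\Lambda_{2\delta}(A)$.

We tile the plane with closed squares of side $1.4\,\delta$, and let $z_1,\ldots,z_N$ be the centres of those that meet $\Gamma$. Half of the diagonal of a square is less than $\delta$. Hence \eqref{cover} holds and the chosen squares lie in $\Gamma+2\delta\mathbb D$, which gives
$$N\le\frac{|\Gamma+2\delta\mathbb D|}{0.0196\,\varepsilon^2}.$$
In cases (i) and (ii), the set $\Gamma+2\delta\mathbb D$ lies in $\Lambda_\varepsilon(A)$ and in $\Omega+\varepsilon\mathbb D$, respectively. So $N\le52\,\omega$ and $k\le14+\log_4\omega$, where $\omega$ is the argument of $D$. In case (iii) its area is at most $1.96\,\pi$. So $N\le315\,\varepsilon^{-2}$ and $k\le16+\log_2(1/\varepsilon)$.

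Theorem \ref{upper} now applies. In cases (ii) and (iii), the centres do not depend on $A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\varepsilon=87\sqrt{(\log m)/m}$. If $\varepsilon\ge1$, we take $F=A$ and the polynomial $z$. Otherwise we use Corollary \ref{cor}(iii). Since $1/\varepsilon\le\sqrt m$,
$$d_\varepsilon\le\frac{315}{87^2}\Big(\frac{16}{\log m}+\frac1{2\log2}\Big)m\le\frac{315\cdot23.81}{7569}\,m<m .$$

For the lower bound, take $s=1$ and $A=S$, so that $a=c=1$ in \eqref{ex}. If $\deg(A-F)\le m$, then the solution of \eqref{pert} has rank at most $m$, by Lemma \ref{rangelem}. Theorem \ref{lower}(i) gives $\|F\|^2\ge(1-m/q)/m$, and we let $q\to\infty$.
\end{proof}

The construction is collected in the following algorithm.

\medskip
\noindent\textbf{Algorithm 1} (rank-one ascent and rounding).
\begin{enumerate}
\item Input $A$, $\delta$ and centres satisfying \eqref{cover}. Set $M=A$.
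\item If $\|M-A\|>2\delta$, choose $u,v,\rho$ as in Lemma \ref{step1} and go to step 4.
\item Compute \eqref{schur}. If \eqref{res} holds, go to step 5. Otherwise choose $u,v,\rho$ as in Lemma \ref{step2}.
\item Replace $M$ by $M+\rho e^{i\theta}vu^*$, where $\theta$ maximizes $\Phi$. Return to step 2.
\item Round the diagonal blocks with Lemma \ref{nil}, and let $A-F$ be the result.
\end{enumerate}

\begin{Remark}
The algorithm stops after at most \eqref{count} updates. Each update involves dense matrix decompositions and one-dimensional maximizations, which we assume to be exact. It is a constructive proof, and we do not propose it as a large-scale solver.
\end{Remark}

\section{Application: Gramians and model reduction}
We return to equation \eqref{dle}. The next result shows that one perturbation, and one small DLE, serve every constant term.

\begin{theorem}\label{gram}
Let $\|A\|\le1$ and $0<\varepsilon\le1$. Let $p_\varepsilon$ and $F$ be given by Corollary \ref{cor}(iii), let $d\le d_\varepsilon$ be the degree of $p_\varepsilon$, and put $M=A-F$. Let $\mathcal C$ be the companion matrix of $p_\varepsilon$ with $\mathcal Ce_i=e_{i+1}$ for $i<d$, and let $Y$ solve the $d\times d$ equation
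$$\dot Y=\mathcal CY+Y\mathcal C^*+e_1e_1^*,\qquad Y(0)=0 .$$
Then the following statements hold for every $s$ and every $B\in\C^{n\times s}$.
\begin{enumerate}
\item[(i)] The subspace $\K_d(M,B)$ is invariant under $M$. If $M$ is invertible, it equals the extended subspace $\K_{2m}(M,M^{-m}B)$ whenever $2m\ge d$.
\item[(ii)] For all $t\ge0$, the solution of \eqref{pert} is
$$\widetilde X(t)=\mathcal B\,(Y(t)\otimes I_s)\,\mathcal B^*,\qquad\mathcal B=[B,MB,\ldots,M^{d-1}B].$$
In particular, its rank is at most $ds$.
\item[(iii)] The Galerkin approximation of the original equation \eqref{dle} on $\K_d(M,B)$ has backward error at most $\varepsilon$. The eigenvalues of the projected matrix $\mathcal T$ lie in $\Lambda_\varepsilon(A)$.
\end{enumerate}
\end{theorem}
\begin{proof}
From $p_\varepsilon(M)=0$ we get $M\mathcal B=\mathcal B(\mathcal C\otimes I_s)$, so $\K_d(M,B)$ is invariant. If $M$ is invertible, then $M^{-m}$ maps this subspace onto itself. This proves (i). Since $B=\mathcal B(e_1\otimes I_s)$, statement (ii) follows by substitution.

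Let $P$ be the orthogonal projector onto $\K_d(M,B)$. Then $(I-P)AP=(I-P)FP$ has norm at most $\varepsilon$, and Theorem \ref{thHJ} gives the backward error. Finally, if $\mathcal Tx=\lambda x$, then $(A-\lambda I)\mathcal Vx=(I-P)AP\,\mathcal Vx$. Hence $\lambda\in\Lambda_\varepsilon(A)$.
\end{proof}

Thus, when the Arnoldi-based methods of \cite{HJ} are applied to $A-F$, with deflation of dependent columns, the projection becomes exact within $d$ steps.

The same matrix $F$ also serves the observability Gramian, because $M^*$ has a minimal polynomial of the same degree. For every $B\in\C^{n\times s}$ and every $C\in\C^{s'\times n}$, the system
$$\dot x=(A-F)x+Bu,\qquad y=Cx$$
therefore has an exact realization of order at most $d\min\{s,s'\}$. The inputs and outputs may be chosen after $F$. If $\Lambda_\varepsilon(A)$ lies in the open left half-plane, this system and the projected matrix in (iii) are both stable, with no assumption on the logarithmic norm of $A$.

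We close this section with two consequences that do not involve $B$. The first is a form of approximate diagonalization \cite{Da,BKMS} in which the bound does not depend on $n$. Its dependence on $\varepsilon$ is much worse than in \cite{BKMS}.

\begin{corollary}
Let $A\in\C^{n\times n}$ with $\|A\|\le1$, let $0<\varepsilon\le1$, and let $d$ be the degree of $p_\varepsilon$. There are a diagonal matrix $\Delta$ and an invertible matrix $U$, both complex, with
$$\|A-U\Delta U^{-1}\|\le2\varepsilon,\qquad\|U\|\,\|U^{-1}\|\le(6d/\varepsilon)^d .$$
\end{corollary}
\begin{proof}
The proof of Theorem \ref{upper} shows that, in a suitable orthonormal basis, $A-F$ is block upper triangular with at most $d$ diagonal blocks, each a multiple of the identity.

We move these scalars one at a time, by at most $\varepsilon$, so that their mutual distances become at least $\varepsilon/d$. This is possible because each scalar has $d$ candidate positions spaced $2\varepsilon/d$ apart, and each earlier scalar excludes at most one of them. The new matrix $M'$ is diagonalizable and has norm at most $3$.

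By Lagrange interpolation, its spectral projectors $P_i$ have norm at most $L=(6d/\varepsilon)^{d-1}$. The matrix $G=\sum_iP_i^*P_i$ satisfies $d^{-1}I\preceq G\preceq dL^2I$, and the eigenspaces of $M'$ are $G$-orthogonal. Hence $G^{1/2}M'G^{-1/2}$ is normal. We may take for $U$ the product of $G^{-1/2}$ and a unitary matrix, and its condition number is at most $dL$.
\end{proof}

An operator on a separable complex Hilbert space is \emph{block diagonal} if it is an orthogonal direct sum of matrices. It is \emph{quasidiagonal} if and only if it is a norm limit of block diagonal operators \cite{Ha}. It is \emph{algebraic} if some nonzero polynomial annihilates it. The next result answers the question studied in \cite{Ma}.

\begin{corollary}
Every quasidiagonal operator is a norm limit of block diagonal algebraic operators.
\end{corollary}
\begin{proof}
It suffices to treat an operator $\bigoplus_iA_i$, where the $A_i$ are matrices of norm at most one. Corollary \ref{cor}(iii) gives $F_i$ with $\|F_i\|\le\varepsilon$ and $p_\varepsilon(A_i-F_i)=0$, for the same polynomial $p_\varepsilon$. The operator $\bigoplus_i(A_i-F_i)$ is block diagonal, is annihilated by $p_\varepsilon$, and lies within $\varepsilon$ of the given one.
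\end{proof}

\section{Examples}
\noindent\textbf{Example 1.}
Let $A=-2I+S$ and $B=e_1\otimes I_s$. These matrices are real. We have $\|A\|\le3$ and $\|A^{-1}\|\le1$, and the logarithmic norm of $A$ is at most $-1$. The block Arnoldi algorithm gives
$$V_j=e_j\otimes I_s,\qquad T_{m+1,m}=\sqrt{1-m/q}\;I_s .$$
For $m\ge2$ and subspaces of dimension at most $ms\le n/2$, the backward errors compare as follows. The last line is obtained by applying Theorem \ref{main} to $S$.
\begin{center}
\begin{tabular}{l|c}
Approximation & Backward error\\ \hline
Galerkin on any block, extended or rational Krylov subspace of $A$ & $\ge1/\sqrt2$\\
Any approximation of rank at most $ms$ & $\ge1/\sqrt{2m}$\\
Galerkin on $\K_m(A-F,B)$, with $F$ from Theorem \ref{main} & $\le87\sqrt{(\log m)/m}$
\end{tabular}
\end{center}
The forward error of the block Arnoldi method on a fixed time interval still converges quickly here, as the bounds of \cite{HJ} predict. The lower bounds concern the exact relation \eqref{pert}.

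\medskip
\noindent\textbf{Example 2.}
If $A$ is Hermitian and $\|A\|\le1$, we can round its eigenvalues to the midpoints of $m$ equal subintervals of $[-1,1]$. This gives $\deg(A-F)\le m$ with $\|F\|\le1/m$. Theorem \ref{lower}(i), with $A=H$ and $q\to\infty$, shows that $1/m$ cannot be replaced by less than $1/(4m)$. Theorem \ref{lower}(ii) shows that, for $A=-2I+H$, Krylov projections of dimension at most $n/2$ keep a backward error of at least $1/8$.

\medskip
\noindent\textbf{Example 3.}
Let $\Omega$ be compact, convex and nonempty, and put $\omega=|\Omega+\varepsilon\mathbb D|/\varepsilon^2$. Let $d(\Omega,\varepsilon)$ be the least $d$ such that every square matrix with $W(A)\subset\Omega$ lies within $\varepsilon$ of a complex matrix $M$ with $\deg M\le d$. Then
\begin{equation}\label{convex}
\frac\omega{66}\ \le\ d(\Omega,\varepsilon)\ \le\ 52\,\omega\,(14+\log_4\omega).
\end{equation}
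The upper bound is Corollary \ref{cor}(ii).

For the lower bound, John's theorem \cite{Jo} gives an ellipse inside $\Omega$ whose dilation by the factor $2$ about its centre contains $\Omega$. If $\Omega$ is a segment or a point, we take $\Omega$ itself as a degenerate ellipse. Let $a\ge c\ge0$ be its semi-axes, and write $d=d(\Omega,\varepsilon)$. We apply Theorem \ref{lower}(i) to the corresponding matrices \eqref{ex}, with $s=1$, $m=d$ and $q\to\infty$. This gives $ac\le d\varepsilon^2$ and $a\le4d\varepsilon$. The dilated ellipse has perimeter at most $4\pi a$, so Steiner's formula yields
$$\omega\le\frac{\pi(4ac+4a\varepsilon+\varepsilon^2)}{\varepsilon^2}\le21\pi d<66\,d .$$

A normal matrix with numerical range in $\Omega$ needs degree $O(\omega)$, by rounding its eigenvalues to a lattice. Thus \eqref{convex} says that nonnormality costs at most a logarithmic factor beyond this estimate.

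\section{Conclusion}
We have determined, up to a factor $\sqrt{\log m}$, how far the perturbed-equation theorem of Hached and Jbilou can be improved in the worst case. For Krylov projections built from $A$ itself, the backward error need not decay. For arbitrary approximations of rank $ms$, it cannot decay faster than $m^{-1/2}$. The rate $\sqrt{(\log m)/m}$ is achieved by a perturbation that lowers the degree of the minimal polynomial to $m$, and so works for all $B$ simultaneously and in every dimension.

Three questions remain open. We do not know whether the logarithm in Theorem \ref{main} can be removed. Our perturbation is complex in general, and we have not shown that it can be chosen real when $A$ is real. Finally, Algorithm 1 works with dense matrices, and it would be useful to obtain a comparable perturbation at a cost suited to large sparse problems.

\end{document}
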